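\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\J{\ensuremath{\mathsf{J}}\xspace}
\newcommand\PJ{\ensuremath{\mathsf{PJ}}\xspace}
\newcommand\CS{\ensuremath{\mathsf{CS}}\xspace}
\newcommand\JCS{\ensuremath{\mathsf{J_{CS}}}\xspace}
\newcommand\PJCS{\ensuremath{\mathsf{PJ_{CS}}}\xspace}
\newcommand\Nat{\mathbb{N}}
\newcommand\Real{\mathbb{R}}
\newcommand\vn{\boldsymbol{n}}
\newcommand\vu{\boldsymbol{u}}
\newcommand\vx{\boldsymbol{x}}
\newcommand\vy{\boldsymbol{y}}
\newcommand\vz{\boldsymbol{z}}

\title{The Complexity of Non-Iterated Probabilistic Justification
Logic via the Pigeonhole Principle}
\author{Claude}
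\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The logic \PJ speaks about the probabilities of formulas of the
justification logic \J. Kokkinis proved that derivability in \PJ, like
derivability in \J, is in $\Pi^p_2$ for polynomial-time decidable,
almost schematic constant specifications, and is $\Pi^p_2$-complete if
the specification is moreover schematic and axiomatically appropriate.
We give a short proof of this theorem from the same facts about the two
logics, namely the complexity bounds for \J and the completeness of \PJ.
One pigeonhole argument about rounding errors replaces all of the linear
programming and linear algebra in the earlier proofs.
\end{abstract}

\section{Introduction}

Justification logic, which goes back to Artemov~\cite{Art01}, records the
evidence on which a belief rests. Its characteristic formula $t:\alpha$
says that the term $t$ is evidence for $\alpha$. The basic system of this
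kind is called \J. To reason about evidence that is not fully reliable,
Kokkinis, Maksimovi\'c, Ognjanovi\'c and Studer~\cite{KMOS15} introduced
the logic \PJ. Its formulas are Boolean combinations of statements
$P_{\geq s}\alpha$, where $\alpha$ is a formula of \J, to be read as
\begin{center}
$\alpha$ holds with probability $s$ or more.
\end{center}
Kokkinis~\cite{Kok16} showed that the known complexity bounds for \J carry
over to \PJ, under the same assumptions on the constant specification.
The substance of this theorem is the $\Sigma^p_2$ upper bound for
satisfiability.

Upper bounds for probabilistic logics usually follow a plan due to
Georgakopoulos, Kavvadias and Papadimitriou~\cite{GKP88} and to Fagin,
Halpern and Megiddo~\cite{FHM90}. One shows that a satisfiable formula has
a model with few worlds and short rational probabilities, and then guesses
such a model. The small model comes from linear programming.
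In~\cite{Kok16}, and in its generalization~\cite{Kok18} to other base
logics, inequalities are converted to equations, a theorem on sparse
non-negative solutions is applied, the system is cut down to a
non-singular square one, and its solution is estimated by Cramer's rule.
The more recent treatment of classical probabilistic logics
in~\cite{IIMM23} likewise uses vertices of a linear program and Cramer's
rule.

We keep the plan, but obtain the small model by counting. We scale a
vector of weights, round it to integers, and colour the result according
to its rounding error. When two roundings have the same colour, their
errors almost cancel. This one observation shows that integer weights
exist, and that the lexicographically least vector of integer weights is
both sparse and small. There are no basic solutions, slack variables,
ranks or determinants, and strict inequalities are handled together with
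non-strict ones. We also never look inside the formulas under the
probability operators, so no normal forms are needed.

The argument has three ancestors. Obtaining integer vectors from real
ones by the pigeonhole principle is Dirichlet's idea. Bounding the support
of an integer solution by exchanging two subsets with equal sums is due to
Eisenbrand and Shmonin~\cite{ES06}; it was applied to counting logics by
Pratt-Hartmann~\cite{PH08}, and the use of lexicographically least
solutions in this context is standard (see e.g.~\cite{RW24}). Bounding a
minimal solution by means of the lattice points near the segment that
joins it to the origin appears in the work of Pottier~\cite{Pot91}. Our
contribution is to merge these into a single colouring argument that
applies directly to the constraints of probabilistic logic.

Section~\ref{sec:logics} contains the definitions and the results that we
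quote. Section~\ref{sec:smp} proves the small model property from scratch,
and Section~\ref{sec:compl} derives the upper bound. In
Section~\ref{sec:final} we add the lower bound and pass to derivability.

\section{The Logics \texorpdfstring{\J}{J} and \texorpdfstring{\PJ}{PJ}}
\label{sec:logics}

Terms $t$, justification formulas $\alpha$ and probabilistic formulas $A$
are given by
\begin{align*}
t &::= c \mid x \mid (t\cdot t) \mid (t+t) \mid {!t},\\
\alpha &::= p \mid \lnot\alpha \mid \alpha\land\alpha \mid t:\alpha,\\
A &::= P_{\geq s}\alpha \mid \lnot A \mid A\land A.
\end{align*}
Here $c$ ranges over constants, $x$ over variables, $p$ over atomic
propositions, and $s$ over the rationals in $[0,1]$, written as fractions
in binary. The axiom schemes of \J are finitely many schemes for classical
propositional logic, together with
\[
t:(\alpha\to\beta)\to(t':\alpha\to (t\cdot t'):\beta)
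\quad\text{and}\quad
(t:\alpha\lor t':\alpha)\to (t+t'):\alpha .
\]
A \emph{constant specification} \CS is a set of pairs $(c,\alpha)$ in
which $c$ is a constant and $\alpha$ is an axiom of \J. It is
\begin{description}[itemsep=0pt]
\item[decidable] if membership in it can be tested in \emph{polynomial
time};
\item[axiomatically appropriate] if each axiom is paired with some
constant;
\item[schematic] if the axioms paired with any one constant are exactly
the instances of some set of axiom schemes;
\item[almost schematic] if it is the union of a schematic and a finite
specification.
\end{description}
The \emph{total} specification, which pairs every constant with every
axiom, has all four properties. In each decision problem below, \CS is
fixed and the input is a formula.

\begin{definition}[Evaluations]
A \emph{\JCS-evaluation} $*$ assigns a truth value $p^*$ to each atomic
proposition and a set $t^*$ of justification formulas to each term, so
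that:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item if $\alpha\to\beta\in t_1^*$ and $\alpha\in t_2^*$, then
$\beta\in(t_1\cdot t_2)^*$;
\item $t_1^*\cup t_2^*\subseteq(t_1+t_2)^*$;
\item if $(c,\alpha)\in\CS$, then $\alpha\in c^*$,
$(c:\alpha)\in({!c})^*$, $({!c}:c:\alpha)\in({!!c})^*$, and so on.
\end{enumerate}
We put $*\Vdash p$ if $p^*$ is true and $*\Vdash t:\alpha$ if
$\alpha\in t^*$, and we read $\lnot$ and $\land$ classically. The formula
$\alpha$ is \emph{\JCS-satisfiable} if $*\Vdash\alpha$ for some
\JCS-evaluation $*$.
\end{definition}

\begin{definition}[Models]
A \emph{measurable \PJCS-model}, or \emph{model} for short, is a tuple
$M=\langle W,H,\mu,*\rangle$. Here $H$ is an algebra of subsets of the
non-empty set $W$, $\mu$ is a finitely additive probability measure on
$H$, and $*_w$ is a \JCS-evaluation for each world $w\in W$. We require
that
\[
[\alpha]:=\{w\in W\mid *_w\Vdash\alpha\}\in H
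\]
for every justification formula $\alpha$. We put
$M\models P_{\geq s}\alpha$ if $\mu([\alpha])\geq s$, and again read
$\lnot$ and $\land$ classically. The formula $A$ is
\emph{\PJCS-satisfiable} if $M\models A$ for some model $M$.
\end{definition}

We quote two theorems, both of which are also taken as given
in~\cite{Kok16}. The first concerns only the base logic.

\begin{theorem}[Complexity of \J]
\label{thm:J}
Let \CS be a decidable constant specification.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item If \CS is almost schematic, then \JCS-satisfiability is in
$\Sigma^p_2$ \textup{\cite{Kuz00,Kuz08}}.
\item If \CS is schematic and axiomatically appropriate, then
\JCS-satisfiability is $\Sigma^p_2$-hard
\textup{\cite[Theorem~1]{Ach15}}; see also \textup{\cite{Mil07,BK12}}.
\end{enumerate}
\end{theorem}

The second is all that we need to know about the deductive system \PJCS
of~\cite{KMOS15}. It serves only to translate satisfiability into
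derivability at the very end.

\begin{theorem}[Soundness and completeness of \PJ~\cite{KMOS15}]
\label{thm:completeness}
For every constant specification \CS, a probabilistic formula is derivable
in \PJCS if and only if it holds in every measurable \PJCS-model.
\end{theorem}

\section{Small Model Property}
\label{sec:smp}

We begin with the counting argument. We write $\Nat=\{0,1,2,\ldots\}$ and
use $\|\cdot\|$ for the maximum norm. Floors of vectors and inequalities
between vectors are taken entry by entry.

\begin{lemma}[Rounding]
\label{lem:round}
Let $F$ be a $d\times r$ integer matrix in which the absolute values in
each row sum to at most $K\in\Nat$, and put $N=(4K+1)^d$. For every
$\vx\in\Real_{\geq0}^r$ there is an $\vn\in\Nat^r$ such that:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $F\vn$ and $F\vx$ are negative in exactly the same coordinates;
\item $\vn$ has at most $\log_2N$ non-zero entries, each smaller than
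$2N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I=\{i\mid(F\vx)_i<0\}$. Call $\vu\in\Real^r_{\geq0}$ a
\emph{solution} if $(F\vu)_i\leq-1$ for $i\in I$ and $(F\vu)_i\geq0$ for
$i\notin I$. After scaling $\vx$, we may assume that it is a solution. For
any solution $\vu$ we have:
\begin{equation}
\label{eq:near}
\text{if $\vz\in\Nat^r$, $\rho\geq\tfrac12$ and
$\|F(\vz-\rho\vu)\|<\tfrac12$, then $\vz$ is a solution.}
\end{equation}
Indeed, $(F\vz)_i$ is an integer, which is less than $0$ for $i\in I$ and
greater than $-\frac12$ for $i\notin I$.

A \emph{rounding} of $\vu$ is a pair
$(\lambda,\vy)\in\Real_{\geq0}\times\Nat^r$ with
$\|\vy-\lambda\vu\|\leq1$. Its \emph{colour} is
\[
\lfloor 2F(\vy-\lambda\vu)\rfloor\in\{-2K,\ldots,2K\}^d .
\]
There are at most $N$ colours, and two roundings $(\lambda,\vy)$ and
$(\lambda',\vy')$ of the same colour satisfy
\begin{equation}
\label{eq:colour}
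\big\|F\big(\vy-\vy'-(\lambda-\lambda')\vu\big)\big\|<\tfrac12 .
\end{equation}

\emph{There is an integer solution.} Among the roundings
$(\lambda,\lfloor\lambda\vx\rfloor)$ of $\vx$ with $\lambda=0,1,\ldots,N$,
two have the same colour, say those for $\lambda>\lambda'$. By
\eqref{eq:colour} and \eqref{eq:near}, with $\rho=\lambda-\lambda'$, the
vector $\lfloor\lambda\vx\rfloor-\lfloor\lambda'\vx\rfloor\in\Nat^r$ is a
solution.

\emph{The least integer solution is small.} Let $\vn$ be the
lexicographically least solution in $\Nat^r$. Consider the roundings
$(\lambda,\vy)$ of $\vn$ with $\lambda\leq\frac12$ and $\vy\leq\vn$, and
let $Y$ be the set of vectors $\vy$ that occur in them. Suppose that two
such roundings $(\lambda,\vy)$ and $(\lambda',\vy')$ have the same colour.
By \eqref{eq:colour} and \eqref{eq:near}, with
$\rho=1\pm(\lambda-\lambda')$, both vectors
\[
\vn\pm(\vy-\vy')\in\Nat^r
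\]
are solutions. Unless $\vy=\vy'$, one of them precedes $\vn$
lexicographically. So the colour determines $\vy$, and $|Y|\leq N$.

Let $k$ be the number of non-zero entries of $\vn$. Taking $\lambda=0$, we
see that $Y$ contains all $2^k$ zero-one vectors $\vy\leq\vn$. Hence
$k\leq\log_2N$. The set $Y$ also contains $\lfloor\lambda\vn\rfloor$ for
$0\leq\lambda\leq\frac12$, and the $j$-th entries of these vectors take
all the values $0,1,\ldots,\lfloor n_j/2\rfloor$. Hence $n_j<2N$ for
every $j$.
\end{proof}

Now let $A$ be a probabilistic formula, and let $\ell$ be its length as an
input string. It is a Boolean combination of its subformulas
$P_{\geq s_1}\alpha_1,\ldots,P_{\geq s_m}\alpha_m$. Here $1\leq m<\ell$,
and $s_i=a_i/b_i$ with integers $0\leq a_i\leq b_i$ and
$1\leq b_i\leq2^\ell$. For a bit string $v\in\{0,1\}^m$, put
\[
\beta_v:=\bigwedge_{i:\,v_i=1}\alpha_i\ \land
\bigwedge_{i:\,v_i=0}\lnot\alpha_i ,
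\]
omitting an empty conjunction. Every evaluation satisfies exactly one of
the $\beta_v$.

\begin{definition}[Certificates]
A \emph{certificate} for $A$ is a non-empty set $U\subseteq\{0,1\}^m$,
with a positive integer weight $n_v$ for each $v\in U$, such that:
\begin{enumerate}[label=(C\arabic*),itemsep=0pt,leftmargin=*]
\item\label{c:arith} $A$ evaluates to true when each
$P_{\geq s_i}\alpha_i$ is given the truth value of the inequality
$\sum_{v\in U}(b_iv_i-a_i)\,n_v\geq0$;
\item\label{c:sat} $\beta_v$ is \JCS-satisfiable for every $v\in U$.
\end{enumerate}
It is \emph{small} if $|U|\leq3\ell^2$ and each weight has at most
$3\ell^2+1$ bits.
\end{definition}

\begin{theorem}[Small Model Property]
\label{thm:smp}
For every constant specification \CS, a probabilistic formula $A$ is
\PJCS-satisfiable if and only if it has a small certificate.
\end{theorem}

\begin{proof}
$(\Longleftarrow)$ Take $U$ as the set of worlds, with all subsets
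measurable. Give the world $v$ the probability $n_v/\sum_{w\in U}n_w$ and,
using \ref{c:sat}, an evaluation that satisfies $\beta_v$. Then
$[\alpha_i]=\{v\in U\mid v_i=1\}$, so $\mu([\alpha_i])\geq s_i$ is
equivalent to the $i$-th inequality in \ref{c:arith}. Thus $A$ holds in
this model.

$(\Longrightarrow)$ Let $M=\langle W,H,\mu,*\rangle$ satisfy $A$. Let $V$
be the set of those $v$ for which $\beta_v$ is \JCS-satisfiable, and put
$x_v=\mu([\beta_v])$ for $v\in V$. Each world lies in exactly one
$[\beta_v]$ with $v\in V$, so $\sum_v x_v=1$ and
$\sum_v v_ix_v=\mu([\alpha_i])$. Define a matrix $F$, with rows
$0,\ldots,m$ and columns indexed by $V$, by
\[
F_{0,v}=-1,\qquad F_{i,v}=b_iv_i-a_i\quad(1\leq i\leq m).
\]
Then $(F\vx)_0=-1$, and $(F\vx)_i=b_i\,(\mu([\alpha_i])-s_i)$ for
$i\geq1$.

The matrix $F$ has at most $\ell$ rows, at most $2^{\ell-1}$ columns, and
entries of absolute value at most $2^\ell$. So Lemma~\ref{lem:round}
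applies with $K=2^{2\ell-1}$ and
$N\leq(2^{2\ell+1}+1)^\ell\leq2^{3\ell^2}$. Let $\vn$ be the vector it
provides, and let $U=\{v\in V\mid n_v>0\}$. This set is non-empty because
$(F\vn)_0<0$. For $i\geq1$ we have $(F\vn)_i\geq0$ exactly when
$M\models P_{\geq s_i}\alpha_i$, which gives \ref{c:arith}. Condition
\ref{c:sat} holds because $U\subseteq V$. The certificate is small by
part~(2) of the lemma.
\end{proof}

\section{Complexity}
\label{sec:compl}

\begin{theorem}
\label{thm:upper}
Let \CS be a constant specification for which \JCS-satisfiability is in
$\Sigma^p_2$. Then \PJCS-satisfiability is in $\Sigma^p_2$. In particular,
this holds for every decidable, almost schematic \CS, including the total
one.
\end{theorem}

\begin{proof}
Since $\Sigma^p_2=NP^{NP}$, some non-deterministic polynomial-time machine
$T$ with a SAT oracle accepts exactly the \JCS-satisfiable formulas.

\medskip\noindent\textbf{Algorithm:}
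On input $A$, guess a non-empty set $U\subseteq\{0,1\}^m$ of at most
$3\ell^2$ strings, and positive weights $n_v$ of at most $3\ell^2+1$ bits.
Check \ref{c:arith}. Then run $T$ on $\beta_v$ for each $v\in U$ in turn.
Accept if the check succeeds and all these runs accept.

An accepting computation exists exactly when $A$ has a small certificate.
By Theorem~\ref{thm:smp}, this is the case exactly when $A$ is
\PJCS-satisfiable.

\medskip\noindent\textbf{Complexity Evaluation:}
The guess has polynomial length. Checking \ref{c:arith} takes polynomially
many operations on integers of polynomial length and one evaluation of a
Boolean formula. There are at most $3\ell^2$ runs of $T$, each on an input
of length $O(\ell)$. So the algorithm runs in non-deterministic polynomial
time with a SAT oracle.

\medskip
The last sentence of the theorem follows from Theorem~\ref{thm:J}(1).
\end{proof}

\section{Final Remarks and Conclusion}
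\label{sec:final}

The lower bound and the passage to derivability are obtained as
in~\cite{Kok16}. With them we have the full result.

\begin{theorem}[Kokkinis~\cite{Kok16}]
Let \CS be a decidable constant specification.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item If \CS is almost schematic, then \PJCS-satisfiability is in
$\Sigma^p_2$ and derivability in \PJCS is in $\Pi^p_2$.
\item If \CS is schematic and axiomatically appropriate, then
\PJCS-satisfiability is $\Sigma^p_2$-complete and derivability in \PJCS is
$\Pi^p_2$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases Theorem~\ref{thm:upper} puts satisfiability in $\Sigma^p_2$.

An evaluation satisfying $\alpha$ gives a one-world model of
$P_{\geq1}\alpha$. Conversely, in a model of $P_{\geq1}\alpha$ the set
$[\alpha]$ has measure $1$ and is therefore non-empty. So
$\alpha\mapsto P_{\geq1}\alpha$ reduces \JCS-satisfiability to
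\PJCS-satisfiability, and in case~(2) the latter is $\Sigma^p_2$-hard by
Theorem~\ref{thm:J}(2).

By Theorem~\ref{thm:completeness}, $A$ is derivable exactly when $\lnot A$
is unsatisfiable, and $A$ is unsatisfiable exactly when $\lnot A$ is
derivable. The claims about derivability follow.
\end{proof}

Our models are somewhat larger than those obtained from linear
programming: they have $O(\ell^2)$ worlds, whereas the bound
in~\cite{Kok16} is linear. This makes no difference to the complexity
classes. Finally, the proof of Theorem~\ref{thm:smp} uses nothing about \J
except that its evaluations treat $\lnot$ and $\land$ classically. It
therefore applies unchanged to non-iterated probability operators over any
other base logic with this property.

\end{document}
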